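\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{fact}{Fact}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\td}{\operatorname{td}}
\newcommand{\acl}{\operatorname{acl}}
\newcommand{\Span}{\operatorname{span}}

\title{Bottlenecked Signatures Learn Hierarchies of Concepts at Any Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A concept can be modeled as an algebraic variety and represented by the null space of its moment matrix. Li, Meka, Panigrahy and Shah proposed to learn hierarchies of such concepts by taking signatures of signatures. The obstacle is that degrees compound, so the direct bound on the size of a signature is doubly exponential in the depth. We show that a bottleneck removes this dependence. If the concepts in a family overlap, then the signature computed from \emph{any} $n$ rational features has bounded degree in the true parameters, regardless of the degree of the features. Using this rigidity theorem, we learn every hierarchy with overlapping levels of dimension $m$ and degree $D$ from $D^{O(m^5)}$ noiseless sample trees, with signatures of size $D^{O(m^5)}$. Neither bound depends on the depth or the ambient dimension, and the running time is linear in the size of the data. Each concept needs to appear in only $m+1$ examples, which is optimal. With a larger but still depth-independent number of examples, the trees themselves can be recovered from an unordered set of points in polynomial time.
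\end{abstract}

\section{Introduction}

Data are often described by a hierarchy of latent concepts: points form shapes, shapes form families, and families vary in their turn. One would like to know when such a hierarchy can be learned without labels, one level at a time. For hierarchies over finite alphabets there is a growing theory \cite{Mos,CPT,RDKL,KFW}. There a latent symbol is recovered up to a permutation, and a permutation makes the next level no harder. For continuous latent variables less is known. Nonlinear latent hierarchies can be identified up to arbitrary invertible transformations under structural assumptions \cite{Kong}. A single polynomial layer is identifiable up to an affine map when its coefficient matrix has full column rank \cite{AMWB}, and certain smoothed polynomial layers with rotation-invariant inputs can be learned efficiently \cite{CLLZ}.

The closest work to ours is that of Li, Meka, Panigrahy and Shah \cite{LMPS}. They model a concept as an algebraic manifold and define its \emph{signature} as the null space of a moment matrix, in the tradition of learning vanishing ideals \cite{VCA,BKSW}. A higher-level concept is a manifold of signatures, so the construction can be repeated. They bound the size of the signature of one concept, work through examples, and test up to three layers experimentally. They give no guarantee for the recursion.

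Depth causes a real difficulty. A signature is a matrix indexed by features of the signatures below it, so the number of entries at least squares at each level. A random projection controls the dimension but not the degree. The signature is a nonlinear function of the true parameters, so a simple concept at the next level looks complicated in signature coordinates, and its own signature is more complicated still. The resulting bound is doubly exponential in the depth.

We show that the distortion can be removed at each level by insisting on \emph{few features}. If a small number of features suffices to test membership in the concepts of one level, then the resulting signature is close, in degree, to the true parameters. This holds however badly the level below was distorted.

The proof draws on ideas from complex geometry. Recovering a map on a subvariety from derivatives at one point is the reflection principle of Webster \cite{Web}; see also \cite{BER}. Forstneri\v{c} \cite{For} used it to bound the degree of sufficiently smooth proper holomorphic maps between balls in terms of the dimensions alone, which is the nearest precedent we know for our rigidity theorem. Bounding a degree along chains of subvarieties comes from the study of Fano varieties \cite{Nad,KMM}, and Lemma~\ref{lem:diff} is a form of the differentiation lemma of \cite{EKL}.

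\subsection{Our contribution}

\begin{itemize}
\item \textbf{Few features force low degree.} For an overlapping family of dimension $m$ and degree $D$, the signature obtained from any $n$ rational features has degree at most $(3mnD)^{2m}$ in the true parameters (Theorem~\ref{thm:rigid}).

\item \textbf{Learning at any depth.} A layerwise algorithm recovers the concept at every node and a membership test for every level. The number of sample trees, the size of the signatures and the work per node are independent of the depth (Theorem~\ref{thm:learn}). The hierarchy need not be random or generic, and the sampling distributions are unknown. Bounded runs of levels that do not overlap are allowed.

\item \textbf{Discovery without groups.} The same conclusion holds when the input is only an unordered set of points, in polynomial time with an exponent independent of the depth (Theorem~\ref{thm:discover}).

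\item \textbf{Lower bounds.} The $m+1$ examples per concept in Theorem~\ref{thm:learn} cannot be reduced, and its dependence on the runs of non-overlapping levels cannot be removed (Proposition~\ref{prop:lower}).
\end{itemize}

All results are for exact data and exact real arithmetic. Section~\ref{sec:connection} discusses these limits.

\section{Signatures of families of concepts}

\paragraph{Notations.} A \emph{variety} is an irreducible algebraic subset of a complex affine space. Its degree is that of its projective closure. The \emph{degree of a rational map} is the degree of the closure of its graph. For a birational map, this bounds the degrees of formulas for both the map and its inverse (Lemma~\ref{lem:kron}). We assume $m,D\ge2$ and write $M=m+1$.

\begin{definition}[Family of concepts]
A \emph{family} of dimension $m$ and degree $D$ consists of varieties $X$, $\Theta$ and $\Gamma\subseteq X\times\Theta$ with $\dim X,\dim\Theta\le m$ and $\deg\Gamma\le D$. We require that $\Gamma$ has Zariski dense real points and projects densely onto both factors. We also require that, for $\theta$ in a dense open subset of $\Theta$, the \emph{concepts}
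\[
V_\theta=\{x:(x,\theta)\in\Gamma\}
\]
are irreducible and pairwise distinct. The set $W_x=\{\theta:(x,\theta)\in\Gamma\}$ consists of the concepts that contain $x$.
\end{definition}

For example, a polynomial generator $x=G(\theta,\xi)$ with nuisance variables $\xi$ defines a family, provided distinct parameters generically give distinct concepts. A generic real linear projection to $\C^M$ is birational on $X$ and on $\Theta$ and does not increase $\deg\Gamma$. So we assume $X,\Theta\subseteq\C^M$. Returning to the original coordinates costs a factor $D$ in the degrees of the maps below.

\begin{definition}[Signature]
Let $u=(u_1,\dots,u_n)$ be real rational functions on $X$, called \emph{features}. Put $S_u(\theta)=\Span u(V_\theta)$. The \emph{signature} $T_u(\theta)$ is the orthogonal projection onto $S_u(\theta)^\perp$.
\end{definition}

This is the null space signature of \cite{LMPS}: it projects onto the kernel of $\mathbb E[u(x)u(x)^\top]$ for a non-degenerate distribution on $V_\theta$. It is a rational function of $\theta$.

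\subsection{Warm up: lines in the plane}

Let $\theta=(a,b)$ describe the line $x_2=ax_1+b$. Fix a generic point $x$ and consider the lines through it. The span of $u$ on such a line is the span of the directional derivatives
\[
(\partial_1+a\,\partial_2)^j u(x),\qquad 0\le j<n .
\]
These vectors are polynomials in $a$ of degree less than $n$. The features enter only through the constant vectors $\partial^\beta u(x)$. Hence $T_u$ has degree $O(n^2)$ on $W_x$, even if $u$ has enormous degree. The sets $W_x$ are lines running in all directions through the parameter plane, which suggests that $T_u$ has low degree everywhere.

Concentric circles behave differently. With the two features $(1,\|x\|^{2j})$, the signature has degree growing with $j$. Here one point determines the radius, and each $W_x$ is a single point.

\subsection{Extending to overlapping families}

\begin{definition}[Overlap]
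A family is \emph{overlapping} if no nonconstant algebraic function on $\Gamma$ is algebraic over both $\C(X)$ and $\C(\Theta)$.
\end{definition}

In words, one example never narrows a varying property of its concept down to finitely many values. It suffices that, for generic $\theta$, the tangent spaces of the sets $W_x$ with $x\in V_\theta$ span the tangent space of $\Theta$. Indeed, a function of $\theta$ that is algebraic over $\C(X)$ is locally constant on each $W_x$, and then has zero differential. This rank condition holds for the family of all lines and for the family of all circles.

\begin{theorem}[Rigidity of signatures]\label{thm:rigid}
For an overlapping family of dimension $m$ and degree $D$, and for any $n$ features $u$, the map $\theta\mapsto T_u(\theta)$ has degree at most $(3mnD)^{2m}$.
\end{theorem}

\textit{Proof idea.} As in the warm up, $T_u$ has bounded degree on each $W_x$. So a polynomial in $(\theta,T_u(\theta))$ that vanishes to high order at one concept also vanishes at neighboring concepts, and we show that it loses only a controlled order of vanishing in doing so. Overlap lets us reach a generic concept in $m$ such steps. This bounds the order to which a nonzero polynomial can vanish, and hence the Hilbert function of the graph. The proof is in Appendix~\ref{app:rigid}.

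\section{Learning architecture with a bottleneck at every level}\label{sec:arch}

\begin{definition}[Hierarchy]
A \emph{hierarchy} of depth $L$, dimension $m$ and degree $D$ is a sequence of families $\Gamma_\ell\subseteq\Theta_{\ell-1}\times\Theta_\ell$, $1\le\ell\le L$, each of dimension $m$ and degree $D$. The data lie in $\Theta_0\subseteq\C^d$. The \emph{gap} $w$ is the largest number of consecutive levels that are not overlapping.
\end{definition}

\begin{definition}[Sample]
A \emph{sample} is a forest of trees of depth $L$ in which each node $v$ at level $\ell$ has a real label $\theta_v\in\Theta_\ell$. Labels are drawn one at a time, parents before children. A root is drawn from $\Theta_L$, and any other node from the concept of its parent. The conditional law of a label given the earlier ones is arbitrary, except that it gives probability zero to every proper subvariety of the set it is drawn from. Only the labels of the leaves are observed.
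\end{definition}

The algorithm knows $m,D,w$ and $L$. It uses the constants
\begin{equation}\label{eq:const}
n=\binom{M+D}{D},\qquad t=(D\Delta)^{m+1},\qquad H=\binom{M^2+t}{t},
\end{equation}
where $\Delta$ is obtained from $(3mnD)^{2m}$ by applying the map $a\mapsto(nDa)^{8m}$ a total of $w$ times. It gives each node a \emph{code} in $\R^M$. The code of a leaf is a Gaussian projection of its label. For $\ell=1,\dots,L$ it then does the following.

\begin{enumerate}
\item \textbf{Signature of siblings.} For each node at level $\ell$, concatenate the codes of $m+1$ children into a tuple $\sigma=(y_0,\dots,y_m)$. Compute the null space of the moment matrix of these tuples, using all monomials of degree at most $t$. Let $\Sigma$ be its complex zero set. Let $Y$ be the zero set of those null polynomials that involve only $y_0$.

\item \textbf{Completion.} For $\sigma\in\Sigma$, consider the fiber $\{y:(y,y_1,\dots,y_m)\in\Sigma\}$. Define $V(\sigma)$ as the zero set of all polynomials of degree at most $t$ that vanish on this fiber near $y_0$.

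\item \textbf{Bottleneck.} For $e=1,2,\dots$, search for real polynomials $u=(u_1,\dots,u_n)$ and $h$ of degree at most $e$, with $h$ not identically zero on $Y$, such that
\begin{equation}\label{eq:valid}
y\in Y,\quad h(y)\ne0,\quad u(y)\in\Span u(V(\sigma))\quad\Longrightarrow\quad y\in V(\sigma)
\end{equation}
holds for a set of $\sigma$ that is dense in $\Sigma$ in the Euclidean topology. Keep the first solution found.

\item \textbf{Code.} For each node, form the orthogonal projection onto $(\Span u(V(\sigma)))^\perp$. Map it to $\R^M$ by a fresh Gaussian matrix, shared by the whole level. The result is the code of the node.

\item \textbf{Table.} Store the degree-$t$ null space of the pairs (code of a child, code of its parent).
\end{enumerate}

Steps 2--4 involve only first-order formulas of bounded size over the reals. They are carried out by quantifier elimination \cite{BPR}, starting from the reduced echelon basis of the null space in Step 1. We count arithmetic operations, comparisons, and extractions of real roots of polynomials of bounded degree.

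\begin{theorem}[Learning at any depth]\label{thm:learn}
There is a bound $C=D^{m^{O(w+1)}}$, with $C=D^{O(m^5)}$ when $w=0$, for which the following holds. Take any hierarchy of dimension $m$, degree $D$ and gap at most $w$, of any depth. Take a sample of at least $C$ trees in which every internal node has at least $m+1$ children. With probability one, there are birational maps $\psi_\ell:\Theta_\ell\dashrightarrow Y_\ell\subseteq\C^M$ of degree at most $C$, with $\psi_0$ the initial linear projection, such that:
\begin{enumerate}
\item[(a)] the code of every node $v$ at level $\ell$ is $\psi_\ell(\theta_v)$;
\item[(b)] the signature stored at level $\ell$ has size at most $C$, and its zero set is the closure of the image of $\Gamma_\ell$ under $(\psi_{\ell-1},\psi_\ell)$.
\end{enumerate}
For $N$ leaves the algorithm takes $(f(m,D,w)+O(md))\,N$ operations, for some function $f$.
\end{theorem}

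Thus the table describes a copy of the whole hierarchy. It follows that two such hierarchies that can generate the same distribution of observed trees agree, at every level, up to a birational map of degree at most $C^2$. The true parameters are defined only up to such changes of coordinates, since a change of bounded degree gives another hierarchy of bounded degree.

\textit{Proof idea.} Suppose the codes at level $\ell-1$ have bounded degree. Then the $n$ monomials of degree at most $D$ in the \emph{true} coordinates, with denominators cleared, solve Step 3. So the search succeeds. It may return very different features, but it returns only $n$ of them. At an overlapping level, Theorem~\ref{thm:rigid} therefore bounds the degree of the new code with no reference to the old one. The proof is in Appendix~\ref{app:learn}.

\section{Extracting the hierarchy from unlabeled points}

So far the algorithm was told which nodes are siblings. In \cite{LMPS} the groups are to be discovered as well. This is possible once each concept has enough examples.

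\begin{theorem}[Discovery without groups]\label{thm:discover}
There is a bound $b=D^{m^{O(w+1)}}$ for which the following holds. In the setting of Theorem~\ref{thm:learn}, suppose that $\Theta_L$ and the concepts at every level have positive dimension, and that every internal node has at least $b$ children. Given only the unordered set of the $N$ leaf labels, one can recover the forest and the outputs (a) and (b), with probability one, in $f'(m,D,w)\,N^{b+1}+O(mdN)$ operations.
\end{theorem}

At each level, the sibling groups are recognized as the large sets of codes that lie on a variety of bounded degree and least dimension. The degree bound does not grow with the level, so neither does the exponent. The proof is in Appendix~\ref{app:discover}.

\subsection{Examples where learning is impossible}

\begin{proposition}\label{prop:lower}
No algorithm achieves conclusion (b) of Theorem~\ref{thm:learn} for all hierarchies and samples in either of these settings, even with unlimited time and signature size:
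\begin{enumerate}
\item[(i)] $L=1$, $w=0$ and $D=m$, with any number of trees and $m$ children per root;
\item[(ii)] $m=D=2$ and $w=L-1$, when the roots have fewer than $L-1$ children in total.
\end{enumerate}
\end{proposition}

Part (ii) shows that the amount of data must grow with the gap. We do not know whether the growth in Theorem~\ref{thm:learn} is the right one.

\section{Connection to layered networks}\label{sec:connection}

The architecture of \cite{LMPS} groups inputs by attention, computes signatures in feedforward layers, and stores them in a table. Our algorithm has the same three roles and adds one component, a learned feature layer of fixed width. Theorem~\ref{thm:rigid} shows what this layer accomplishes: any narrow feature map that tests membership correctly gives a low-degree representation, no matter how it was found.

We do not prove that attention or gradient descent carries out these steps. The function $f$ comes from quantifier elimination and is very large, so the algorithm is efficient in the depth, the ambient dimension and the amount of data, but not in $m$ and $D$. We also have no guarantee under noise. A stable and efficient version of Step 3 is the main problem left open.

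\appendix

\section{Signatures of families of concepts}\label{app:rigid}

\subsection{Preliminaries}

Fix a countable algebraically closed field $\F\subset\C$ over which all given varieties and maps are defined. For tuples $a,b$ of complex numbers, $\acl(b)$ is the algebraic closure of $\F(b)$, and $\td(a/b)$ is the transcendence degree of $\F(a,b)$ over $\F(b)$. It is additive: $\td(a,b/c)=\td(a/b,c)+\td(b/c)$.

A point of a variety is \emph{generic} over a countable field $K$ if it lies in no proper subvariety defined over the algebraic closure of $K$. The default field is $\F$. For algebraically closed $K$, the \emph{locus} of $a$ over $K$ is the smallest variety over $K$ containing $a$, and its dimension is $\td(a/K)$. Generic points of a variety defined over $K$ are conjugate under $\operatorname{Aut}(\C/K)$. A number fixed by this group lies in $K$. Every variety has a smallest field of definition.

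We use the following standard facts; see \cite{Hei} for the first three.

\begin{fact}\label{fact}
Let $Z$ be a variety of degree $a$ and dimension $j$.
\begin{enumerate}
\item[(1)] The closure of a linear image of $Z$ has degree at most $a$.
\item[(2)] (B\'ezout.) Each component of an intersection of varieties has degree at most the product of their degrees.
\item[(3)] $Z$ is the common zero set of the polynomials of degree at most $a$ that vanish on it.
\item[(4)] A polynomial of degree $g$ that is nonzero on $Z$ vanishes to order at most $ag$ at a smooth point of $Z$.
\item[(5)] The polynomials of degree at most $s$, restricted to $Z$, form a space of dimension $(a+o(1))s^j/j!$ as $s\to\infty$.
\item[(6)] If $(x,y)$ is a generic point of $Z$, then the only component through $x$ of the fiber over $y$ is the locus of $x$ over $\acl(y)$.
\end{enumerate}
\end{fact}

For a family, let $k$ be the dimension of a generic concept.

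\begin{lemma}\label{lem:info}
Let $\theta\in\Theta$ be generic, let $K\supseteq\F$ be countable and algebraically closed, and let $x\in V_\theta$ be generic over $K(\theta)$. If $\theta$ is not defined over $K$, then $\td(x/K)>k$.
\end{lemma}

\begin{proof}
The locus of $x$ over $K$ contains $V_\theta$. If it has dimension $k$, it equals $V_\theta$. Then every automorphism fixing $K$ preserves $V_\theta$. Distinct generic parameters give distinct concepts, so it fixes $\theta$.
\end{proof}

The next lemma is Kronecker's classical parametrization.

\begin{lemma}\label{lem:kron}
Let $Z$ be a real variety of degree $a$ with coordinates $(y,z)$, and suppose the projection to $y$ is birational onto its image. Then $z=P(y)/Q(y)$ on $Z$, for a real vector polynomial $P$ and a real polynomial $Q$ of degree at most $a$.
\end{lemma}

\begin{proof}
Choose real linear forms $r=(r_1,\dots,r_j)$ and $v$ in $y$ such that $r$ is a transcendence basis of $\C(Z)$ and $v$ is a primitive element over $\C(r)$. Let
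\[
F(r,U,\lambda)=c(r)\prod_\tau\bigl(U-\tau(v)-\lambda\cdot\tau(z)\bigr),
\]
where $\tau$ ranges over the embeddings of $\C(Z)$ over $\C(r)$ and $c$ is the least common denominator. For generic $\lambda$ this is the irreducible equation of a linear image of $Z$. So $F$ has degree at most $a$ in $(r,U)$. Differentiating $F(r,v+\lambda\cdot z,\lambda)=0$ at $\lambda=0$ gives $z_i\,\partial_UF(r,v,0)=-\partial_{\lambda_i}F(r,v,0)$. The coefficient of $z_i$ is nonzero because $v$ is primitive.
\end{proof}

\subsection{The signature on the concepts through one point}

This step does not use overlap. We may assume $u\ne0$. Extend $u$ to rational functions on $\C^M$ that are regular at the generic points of $X$.

\begin{lemma}\label{lem:local}
Let $(x,\theta)\in\Gamma$ be generic. Then $T_u(\theta)=P(\theta)/Q(\theta)$, where the matrix polynomial $P$ and the polynomial $Q$ have coefficients in $\F(x)$ and degree at most $2n^2MD$. If $u$ is a polynomial map of degree at most $a$, then $P$ and $Q$ can be taken to be polynomials in $(x,\theta)$ of total degree at most $2n(a+nMD)$.
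\end{lemma}

\begin{proof}
Order the coordinates so that $x_1,\dots,x_k$ are algebraically independent over $\F(\theta)$. Choose a transcendence basis among the coordinates of $\theta$. For $j>k$, let $F_j$ be the real irreducible relation among this basis and $x_1,\dots,x_k,x_j$. It has degree at most $D$ by Fact~\ref{fact}(1), and $\partial_jF_j(x,\theta)\ne0$. Put $J=\prod_{j>k}\partial_jF_j$ and
\[
\mathcal D_i=J\,\partial_i-\sum_{j>k}\frac{J\,\partial_iF_j}{\partial_jF_j}\,\partial_j,\qquad 1\le i\le k,
\]
where all derivatives are in $x$. These vector fields have polynomial coefficients of degree at most $MD$ and annihilate every $F_j$. Near $x$, the equations $F_j=0$ define $V_\theta$. So the $\mathcal D_i$ are tangent to $V_\theta$, span its tangent space at $x$, and act as derivations of $\F(x,\theta)$.

Let $S_j$ be the span over $\F(x,\theta)$ of the vectors obtained by applying at most $j$ of these derivations to $u$. If $S_j=S_{j+1}$, then $S_j$ is stable under all $\mathcal D_i$, and the sequence is constant from then on. Since $\dim S_0=1$, all iterated derivatives lie in $S_{n-1}$. A complex linear form annihilates all of them exactly when its composition with $u$ vanishes to infinite order on $V_\theta$ at $x$, that is, identically on $V_\theta$. Hence $S_u(\theta)$ is the complex span of $S_{n-1}$.

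Choose a basis among these derivatives and make it the columns of a matrix $B$. By the product rule, each column has the form
\[
\sum_{|\beta|<n}q_\beta(x,\theta)\,\partial^\beta u(x),\qquad \deg q_\beta\le nMD .
\]
The determinant $Q=\det(B^\top B)$ is nonzero at a real generic point of $\Gamma$, and hence at every generic point. Now apply Cramer's rule to $T_u=I-B(B^\top B)^{-1}B^\top$. The numerator and denominator have degree at most $2n$ in the entries of $B$, which gives both bounds.
\end{proof}

\subsection{Moving an order of vanishing}

Let $E$ be a finite-dimensional complex space of rational functions on $\Theta$, with a basis $(f_a)$ defined over $\F$. For generic $\theta$, let $E_j(\theta)$ be the subspace of functions that vanish to order at least $j$ at $\theta$.

\begin{lemma}\label{lem:diff}
Let $\theta,\theta'$ be generic points of $\Theta$, possibly dependent. If $E_{\rho+1}(\theta)\subseteq E_1(\theta')$, then $E_{\rho+j}(\theta)\subseteq E_j(\theta')$ for all $j\ge1$.
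\end{lemma}

\begin{proof}
Choose coordinates $z_1,\dots,z_{m'}$ that form a transcendence basis of $\F(\Theta)$. They are local coordinates at every generic point. Let $\partial_i$ be the corresponding derivatives. For a derivation $\delta$ of $\C$ over $\F$ and $f=\sum c_af_a$, put $f^\delta=\sum\delta(c_a)f_a\in E$. At any generic point $\eta$, the chain rule gives
\begin{equation}\label{eq:chain}
\delta\bigl(\partial^\alpha f(\eta)\bigr)=\partial^\alpha f^\delta(\eta)+\sum_i\delta(z_i(\eta))\,\partial_i\partial^\alpha f(\eta).
\end{equation}

Assume the claim for $j$, and let $f\in E_{\rho+j+1}(\theta)$. Taking $\eta=\theta$ and $|\alpha|<\rho+j$ in \eqref{eq:chain} shows that $f^\delta\in E_{\rho+j}(\theta)$. By induction, both $f$ and $f^\delta$ lie in $E_j(\theta')$. Taking $\eta=\theta'$ and $|\alpha|<j$ now gives
\[
\sum_i\delta(z_i(\theta'))\,\partial_i\partial^\alpha f(\theta')=0 .
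\]
The numbers $z_i(\theta')$ are algebraically independent over $\F$, so $\delta$ can take any prescribed values on them. Thus every $\partial_i\partial^\alpha f(\theta')$ is zero, and $f\in E_{j+1}(\theta')$.
\end{proof}

\subsection{Walking between concepts}

Define a \emph{walk} as follows. Let $\theta_0\in\Theta$ be generic. Given $\theta_i$, choose $x_i\in V_{\theta_i}$ generic over everything chosen so far. Let $W_i$ be the locus of $\theta_i$ over $\acl(x_i)$, and choose $\theta_{i+1}\in W_i$ generic over everything chosen so far. Both $(x_i,\theta_i)$ and $(x_i,\theta_{i+1})$ are generic points of $\Gamma$.

\begin{lemma}\label{lem:walk}
In an overlapping family, $\theta_m$ is generic in $\Theta$ over $\F(\theta_0)$.
\end{lemma}

\begin{proof}
Each step picks a generic point of an irreducible variety determined by the preceding points. So all walks of the same length are conjugate over $\F$. In particular, with $e_j=\td(\theta_j/\theta_0)$, we have $\td(\theta_j/\theta_1)=e_{j-1}$. By construction, the walk after $x_0$ is algebraically independent of $\theta_0$ over $\acl(x_0)$, and the walk after $\theta_1$ is algebraically independent of $(\theta_0,x_0)$ over $\acl(\theta_1)$. Therefore, for $j\ge1$,
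\[
e_j\ \ge\ \td(\theta_j/\theta_0,x_0)=\td(\theta_j/x_0)\ \ge\ \td(\theta_j/\theta_0,x_0,\theta_1)=e_{j-1}.
\]
Suppose $e_j=e_{j-1}$. Then the loci of $\theta_j$ over $\acl(\theta_0)$, over $\acl(x_0)$ and over $\acl(\theta_0,x_0)$ all coincide. The smallest field of definition of this locus lies in $\acl(\theta_0)\cap\acl(x_0)$, which is $\F$ by overlap. Since $\theta_j$ is generic over $\F$, the locus is $\Theta$. So $e_j$ increases strictly until it reaches $\dim\Theta\le m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rigid}}

Let $E$ be the space of polynomials of degree at most $s$ in the coordinates of $(\theta,T_u(\theta))$, viewed as functions on $\Theta$. Put $\gamma=1+2n^2MD$ and $\rho=s\gamma D$, and take a walk.

By Fact~\ref{fact}(2) and (6), $W_i$ has degree at most $D$. Its generic point $\theta_i$ is smooth. By Lemma~\ref{lem:local}, the identity $T_u=P/Q$ holds on $W_i$, with $Q$ nonzero at $\theta_i$ and $\theta_{i+1}$. So for every $f\in E$, the function $Q^sf$ agrees on $W_i$ with a polynomial of degree at most $s\gamma$. If $f$ vanishes to order greater than $\rho$ at $\theta_i$, Fact~\ref{fact}(4) shows that it vanishes on $W_i$. Thus $E_{\rho+1}(\theta_i)\subseteq E_1(\theta_{i+1})$.

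Applying Lemma~\ref{lem:diff} at each of the $m$ steps gives
\[
E_{m\rho+1}(\theta_0)\subseteq E_1(\theta_m).
\]
The left side has a basis defined over $\F(\theta_0)$. By Lemma~\ref{lem:walk}, a function defined over that field which vanishes at $\theta_m$ is zero. Hence $E_{m\rho+1}(\theta_0)=0$, and a function in $E$ is determined by its Taylor coefficients of order at most $m\rho$ at $\theta_0$. With $m'=\dim\Theta$,
\[
\dim E\le\binom{ms\gamma D+m'}{m'} .
\]
Letting $s\to\infty$ and using Fact~\ref{fact}(5), the graph of $T_u$ has degree at most $(m\gamma D)^{m'}$. Finally, $m\gamma D\le6m^2n^2D^2\le(3mnD)^2$. \qed

\section{Learning architecture}\label{app:learn}

We prove Theorem~\ref{thm:learn}. Enlarge $\F$ to contain the entries of all the Gaussian matrices. Almost surely these entries are algebraically independent over a countable field of definition of the hierarchy. In particular, the first projection is birational on $\Theta_0$. We replace $\Theta_0$ by its image, so that $\psi_0$ is the identity and has degree $\Delta_0\le D$.

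A countable field defines only countably many subvarieties. So almost surely each label is generic, in the set it is drawn from, over the earlier labels. By additivity of transcendence degree, this remains true in every order that lists parents before children. We work on these events.

Assume inductively that the codes at level $\ell-1$ are the values of a real birational map $\psi=\psi_{\ell-1}$ of degree $\Delta_{\ell-1}\le\Delta$. Assume also that $\psi$ is defined over the algebraic closure of the field generated by the hierarchy and the Gaussian matrices used so far. Write $X=\Theta_{\ell-1}$, $\Theta=\Theta_\ell$ and $\Gamma=\Gamma_\ell$. Let $V'_\theta$ be the closure of $\psi(V_\theta)$. By Fact~\ref{fact}(1) and (2), $\deg V'_\theta\le D\Delta$ for generic $\theta$.

\subsection{Steps 1 and 2 recover each concept from $m+1$ children}

Let $\theta$ be generic, let $x_0,\dots,x_m$ be independent generic points of $V_\theta$, and put $y_i=\psi(x_i)$. Let $\Sigma^*$ be the locus of $\sigma=(y_0,\dots,y_m)$ over $\F$.

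\begin{lemma}\label{lem:tuple}
With at least $H$ trees, Step 1 finds exactly the polynomials of degree at most $t$ that vanish on $\Sigma^*$. Moreover $\Sigma=\Sigma^*$, the set $Y$ is the closure of $\psi(X)$, and $V(\sigma)=V'_\theta$.
\end{lemma}

\begin{proof}
Consider the conditions $(x_i,\theta)\in\Gamma$ and $(x_i,y_i)\in\operatorname{graph}\psi$, for $0\le i\le m$. Near our point they define a set of dimension $\dim\Theta+(m+1)k$. So the locus of $(\theta,x_0,\dots,x_m,y_0,\dots,y_m)$ is one of its components. By Fact~\ref{fact}(1) and (2), $\deg\Sigma^*\le(D\Delta)^{m+1}=t$.

All observed tuples lie on $\Sigma^*$, and tuples from different trees are independent generic points of it. While the null space contains a polynomial that is nonzero on $\Sigma^*$, each new independent tuple lowers its dimension. There are $H$ monomials, so $H$ trees suffice. The claims about $\Sigma$ and $Y$ follow from Fact~\ref{fact}(3).

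If $\theta$ is not defined over $\acl(x_1,\dots,x_j)$, then Lemma~\ref{lem:info} and additivity give
\[
\td(\theta/x_1,\dots,x_{j+1})<\td(\theta/x_1,\dots,x_j).
\]
Since $\dim\Theta\le m$, the point $\theta$ is defined over $\acl(x_1,\dots,x_m)=\acl(y_1,\dots,y_m)$. The locus of $y_0$ over this field is therefore $V'_\theta$. By Fact~\ref{fact}(6), it is the only component through $y_0$ of the fiber in Step 2. Its degree is at most $t$, so $V(\sigma)=V'_\theta$.
\end{proof}

\subsection{Step 3 succeeds}

For given $(u,h)$, condition \eqref{eq:valid} holds on a dense set if and only if it holds at the points of $\Sigma$ that are generic over the coefficients of $(u,h)$. Indeed, these points are dense, they are all conjugate, and at such points \eqref{eq:valid} is an algebraic statement about $V'_\theta$. Conversely, a dense semialgebraic subset of $\Sigma$ has interior, and so contains such a point.

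\begin{lemma}\label{lem:exists}
Step 3 stops with $e\le2D\Delta_{\ell-1}^2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:kron}, write $\psi^{-1}=P/Q$ and $\psi=P'/Q'$, with all four polynomials of degree at most $a=\Delta_{\ell-1}$. Take
\[
u=\bigl(Q^D(P/Q)^\beta\bigr)_{|\beta|\le D},\qquad h=Q^{a+1}\,Q'(P/Q).
\]
There are $n$ features, of degree at most $Da$. The polynomial $h$ has degree at most $a^2+a$ and is nonzero on $Y$.

Let $y$ satisfy the hypotheses of \eqref{eq:valid}, and put $x=P(y)/Q(y)$. Then $x\in X$, $Q'(x)\ne0$ and $\psi(x)=y$. Let $g$ be a polynomial of degree at most $D$ that vanishes on $V_\theta$. Then $Q^Dg(P/Q)$ is a linear form in $u$ that vanishes on $V'_\theta$, and hence at $y$. So $g(x)=0$. Since $\deg V_\theta\le D$, Fact~\ref{fact}(3) gives $x\in V_\theta$, and so $y\in V'_\theta$.
\end{proof}

Now let $(u,h)$ be the solution actually found. Quantifier elimination returns numbers algebraic over its input. By Lemma~\ref{lem:tuple}, that input is the echelon basis of the equations of $\Sigma^*$, which does not depend on the sample. So $(u,h)$ is defined over $\F$, and the labels are still generic for it. Its coefficients are also algebraic over the field generated by the hierarchy and the earlier Gaussian matrices, so the next matrix is generic for it.

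\subsection{Step 4 gives a code of bounded degree}

Step 4 computes $T(\theta)=T_{u\circ\psi}(\theta)$. By \eqref{eq:valid}, $V'_\theta$ is the closure of
\[
\{y\in Y: h(y)\neq0,\ T(\theta)u(y)=0\}.
\]
So an automorphism over $\F$ that fixes $T(\theta)$ preserves $V_\theta$, and therefore fixes $\theta$. Hence $T$ is birational onto its image. Its composition $\psi_\ell$ with the fresh generic projection is birational too, and has no larger degree. Call this degree $\Delta_\ell$.

If level $\ell$ is overlapping, apply Theorem~\ref{thm:rigid} to the $n$ features $u\circ\psi$. It gives
\begin{equation}\label{eq:reset}
\Delta_\ell\le(3mnD)^{2m},
\end{equation}
whatever the value of $\Delta_{\ell-1}$.

At any level, put $a=\Delta_{\ell-1}$. Clearing the common denominator of $u\circ\psi$ does not change the signature, and leaves polynomials of degree at most $ea\le2Da^3$. By Lemma~\ref{lem:local}, $T$ is given on $\Gamma$ by fractions with a common denominator, of degree at most
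\[
g=2n(2Da^3+nMD)\le6n^3Da^3 .
\]
After clearing this denominator, a polynomial of degree $s$ in $(x,\theta,T)$ becomes one of degree at most $(g+1)s$ in $(x,\theta)$. Since $\dim\Gamma\le2m$, Fact~\ref{fact}(5) bounds the degree of the graph of $T$ over $\Gamma$ by $D(g+1)^{2m}$. Projecting away $x$ and using $n\ge10$, we get
\begin{equation}\label{eq:grow}
\Delta_\ell\le(nD\Delta_{\ell-1})^{8m}.
\end{equation}

We use \eqref{eq:grow} at most $w$ times after level $0$ or after the most recent use of \eqref{eq:reset}. So $\Delta_\ell\le\Delta$. This completes the induction and proves (a).

\subsection{The table and the cost}

The image of $\Gamma_\ell$ under $(\psi_{\ell-1},\psi_\ell)$ has degree at most $D\Delta^2\le t$ and lies in a space of dimension $2M\le M^2$. Different trees supply independent generic points of it. The argument of Lemma~\ref{lem:tuple} then proves (b).

Take $C=H^2$. Since $n\le(D+1)^{m+1}$, we have $\Delta=D^{m^{O(w+1)}}$, and $C$ has the same form. When $w=0$, \eqref{eq:const} gives $\Delta=D^{O(m^2)}$, $t=D^{O(m^3)}$ and $C=D^{O(m^5)}$.

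Projecting a leaf takes $O(md)$ operations. Every other operation on a node or a level involves matrices and formulas whose sizes depend only on $m$, $D$ and $w$. Complex variables in these formulas are written as pairs of real ones. There are at most $2N$ nodes, which gives the running time. \qed

\section{Extracting the hierarchy from unlabeled points}\label{app:discover}

\subsection{Proof of Theorem~\ref{thm:discover}}

It suffices to find the sibling groups at each level from the codes of the children, and then run the steps of Section~\ref{sec:arch}. We keep the notation of Appendix~\ref{app:learn}. Put
\[
a=D\Delta,\qquad p=\binom{M+a}{M}^2,\qquad b=p^2+1 .
\]
By Fact~\ref{fact}(3), a variety in $\C^M$ of degree at most $a$ is defined over a field generated by at most $p$ numbers.

Let $Z$ be a variety of degree at most $a$ and dimension at most $k$ that contains $b$ of the codes. We claim that $Z=V'_\theta$ for the label $\theta$ of one parent, and that $Z$ contains only children of that parent.

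Let $K$ be the algebraic closure of the field generated over $\F$ by all labels above level $\ell$. By the assumption of positive dimension, no label at level $\ell$ is defined over $K$. Suppose $Z$ contains children of $p+1$ different parents, and pick one child of each. Their codes are algebraically independent of one another over $K$. By Lemma~\ref{lem:info}, their total transcendence degree over $K$ is at least $(p+1)(k+1)$. But they lie on $Z$, so it is at most $p+(p+1)k$, a contradiction.

Thus $Z$ meets at most $p$ groups, and contains $p+1$ children of one parent $\theta$. Their codes have transcendence degree $(p+1)k$ over $K(\theta)$. If $V'_\theta\not\subseteq Z$, they lie in $Z\cap V'_\theta$, which has dimension less than $k$. Their transcendence degree is then at most $p+(p+1)(k-1)$, again a contradiction. So $V'_\theta\subseteq Z$, and equality follows from the dimensions.

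Finally, a child of another parent $\theta'$ is generic in $V'_{\theta'}$ over $\F(\theta,\theta')$. If it lay in $V'_\theta$, the two concepts would coincide, and so $\theta=\theta'$. This is impossible because $\theta'$ is generic over $K(\theta)$ in a variety of positive dimension. The claim follows.

Each sibling group does lie on a variety of dimension $k$ and degree at most $a$. So the algorithm finds the least dimension in which some $b$ codes lie on a variety of degree at most $a$. This dimension is $k$, and the $b$-element sets that pass the test are exactly the $b$-element subsets of sibling groups. Merging those that intersect gives the groups.

Irreducibility, dimension and degree are first-order conditions on the coefficients of a system of bounded size (see \cite{DS}). So each test takes a number of operations depending only on $m$, $D$ and $w$. There are at most $MN^b$ tests per level and at most $N$ levels. \qed

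\subsection{Proof of Proposition~\ref{prop:lower}}

(i) For $c\in\{0,1\}$, consider the family of plane curves
\[
x_2=c\,x_1^m+\sum_{j=0}^{m-1}\theta_jx_1^j .
\]
Both families have dimension $m$ and degree $m$, and both overlap by the tangent criterion. Draw $m$ independent Gaussian points in the plane, and let $\theta$ be the unique parameter whose curve passes through them. Then $\theta$ and the first coordinates of the points have a joint density, so this is a valid sample. The observed points have the same law for both values of $c$. A correct output determines the family of curves, and hence $c$.

(ii) Let every $\Theta_\ell$ be $\C^2$. For $\ell<L$, let the concept with parameter $(a,b)$ be the single point $(a,ab+c_\ell)$. At level $L$, let the concepts be the lines $b=\theta_1a+\theta_2$. This hierarchy has dimension $2$, degree $2$ and gap $L-1$. The leaves below a root $\theta$ lie on the curve
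\[
x_2=(\theta_1x_1+\theta_2)\,x_1^{L-1}+\sum_{\ell=1}^{L-1}c_\ell\,x_1^{\ell-1}.
\]
A correct output determines this family of curves, and hence $c=(c_1,\dots,c_{L-1})$. Draw $c$, the roots, and the first coordinates of their children as independent Gaussians. Given the roots and these coordinates, the data reveal fewer than $L-1$ linear functionals of $c$. So the conditional law of $c$ has no atoms, and every algorithm fails with probability one for almost every $c$. \qed

\end{document}
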